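\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\new}[1]{{\em #1}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\title[An Isaacs equation that requires exponential time]{Max-plus finite elements and differential games: an analytic Isaacs equation that requires exponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Max-plus algebra, Hamilton-Jacobi equation, differential games, residuation, computational complexity, alternation.}
\subjclass[2020]{Primary 49N70; Secondary 49L25, 65Y20, 68Q17}

\begin{document}
\begin{abstract}
We study the cost of computing $L$ binary digits of the value, at one point, of a finite horizon zero-sum differential game with quadratic control costs, whose other data are fixed trigonometric polynomials with rational coefficients. With one player, a max-plus expansion gives a cost polynomial in $L$. We construct a two player game, in a large but fixed dimension, for which every deterministic algorithm takes time at least $2^{cL}$ at some point, for some $c>0$ and all large $L$. The bound relies on no oracle model and on no unproved hypothesis. Hence no numerical method has arbitrarily high order in the sup-norm for this Hamilton-Jacobi equation. Moreover, the sign problem for its solution is EXPTIME-complete, and the solution is not subanalytic. The proof uses the concavity of the max-plus coordinates of the value function.
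\end{abstract}
\maketitle

\section{Introduction}
Two players, with controls $u$ and $u'$, act on the system
\begin{subequations}\label{game}
\begin{equation}
\dot X(t)=f(X(t))+B(t)u(t)+B'(t)u'(t),\qquad X(t)\in\R^n .
\end{equation}
Starting from a time $t_0\in[0,T]$, the first one maximizes, and the second one minimizes,
\begin{equation}
\phi(X(T))+\frac12\int_{t_0}^T\big(|u'(t)|^2-|u(t)|^2\big)\,dt .
\end{equation}
\end{subequations}
The \new{value function} $v$ of this game is the Lipschitz viscosity solution of the Hamilton-Jacobi, or Isaacs, equation
\begin{equation}\label{HJ}
\frac{\partial v}{\partial t}+f(X)\cdot\nabla v+\frac12\nabla v\cdot Q(t)\nabla v=0,\qquad v(T,\cdot)=\phi ,
\end{equation}
where $Q=BB^*-B'B'^*$. We speak of a \new{trigonometric problem} when $T=\pi/2$ and the entries of $f,\phi,B,B'$ are trigonometric polynomials with rational coefficients. Such data are analytic and have a finite description.

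Fix a trigonometric problem. An \new{evaluation algorithm} is a deterministic multitape Turing machine which, given an integer $L$ and a point $X\in[-1,1]^n\cap2^{-L}\Z^n$, returns $v(0,X)$ up to an error $\varepsilon=2^{-L}$. The algorithm may be tailored to the problem. We ask how fast it can be.

When there is only one player, the evolution operator of~\eqref{HJ} is max-plus linear. This is the basis of the method of Fleming and McEneaney~\cite{FM}, and of the max-plus finite element method of Akian, Gaubert and Lakhoua~\cite{AGL05,AGL08}, in which $v$ is represented by its residuated coordinates on a family of functions. It is shown in~\cite[Section~4]{AGL05} that, for affine dynamics, the strong concavity of the reward in the control turns the computation of the stiffness matrix into convex optimization, although the global problem is not convex. Gaubert, McEneaney and Qu~\cite{GMQ} proved that quadratic elements with a common Hessian must in general be used in number of order $\varepsilon^{-n/2}$. Akian, Gaubert and Liu~\cite{AGLiu} lowered the cost, under a strong concavity assumption on the value functions, by refining near the optimal trajectories.

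In the game~\eqref{game} each player has a strongly convex cost, and $v$ is analytic when the remaining time is short. One may therefore hope that a similar reduction to local convex problems, or some other use of the smoothness of the data, leads to methods of very high order. The classical estimate for monotone schemes is of order $1/2$~\cite{CL,Sou}. Schemes of higher formal order exist, see for instance~\cite{OS}. The usual order barriers concern particular classes of schemes. Lower bounds obtained by hiding a perturbation in the data say nothing about a fixed explicit equation.

We prove that this hope fails for every method. There is one trigonometric problem, and a constant $c>0$, such that every evaluation algorithm has worst case running time at least $\varepsilon^{-c}=2^{cL}$ for all large $L$ (Theorem~\ref{th-main}). Grid methods take time $2^{O(L)}$, so they are optimal up to the constant in the exponent. Deciding the sign of $v$ is EXPTIME-complete, and $v$ is not definable in any o-minimal structure. By contrast, every trigonometric problem with one player can be evaluated in time polynomial in $L$ (Proposition~\ref{one}). We also show that the exponent of $1/\varepsilon$ for games cannot be bounded independently of the problem, unless all linear space computations can be done in subexponential time (Corollary~\ref{curse}).

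The closest earlier result that we know is due to Reif and Tate~\cite{RT}, who proved that a pursuit game among obstacles is EXPTIME-hard. There, the computation is built into the obstacles, which are part of the input. Kawamura~\cite{Kaw} obtained a PSPACE-hard ordinary differential equation, with a Lipschitz right hand side that encodes the computation. Analytic data are known to make ordinary differential equations on bounded intervals, and maximization, polynomial time problems~\cite{MM,KMRZ}. Smooth flows can simulate Turing machines when time is unbounded, see~\cite{CMPP}. Here the data are fixed and analytic, the horizon is fixed, and there are no constraints. We are not aware of an earlier unconditional lower bound in such a setting.

The difficulty is that the quadratic costs discourage the exponentially many decisions that a simulation requires. We add variables $\xi$ such that the velocity of a player is the momentum $q=\nabla_\xi v$. The max-plus coordinate of $v$ on the element $q\cdot\xi$ is concave in $q$, so the player may replace $q$ by any random velocity of mean $q$. This is the splitting principle of games with incomplete information~\cite{AM}, whose link with Legendre duality and Hamilton-Jacobi equations is known from the work of De Meyer, Laraki and Cardaliaguet~\cite{DM,Lar,Car}. We use very unbalanced splittings. With probability close to one, the player gets the small velocity of his choice. Otherwise he gets a much larger one, which leads to a zero of a factor of the terminal reward and costs him little. In this way both players obtain almost free controls at a small scale, and they use them to play an alternating computation~\cite{CKS}.

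Section~\ref{prelim} collects the facts that we need on viscosity solutions and on counter games. Section~\ref{coord} studies the max-plus coordinates of the value function. In Section~\ref{simul}, counter games are simulated by polynomial systems. The complexity results are stated and proved in Section~\ref{complexity}.

\section{Preliminaries on viscosity solutions and counter games}\label{prelim}
The material of this section is classical. We write $|\cdot|$ for the Euclidean norm and $\be_i$ for the vectors of a canonical basis.

\subsection{Viscosity solutions and residuation}\label{visc}
Restrict the controls in~\eqref{game} to a large ball. The game then has a value, which is the viscosity solution of the corresponding Isaacs equation~\cite{ES}. The distance between two trajectories with the same controls grows by a factor at most $e^{T\Lip f}$. So $v(t,\cdot)$ has Lipschitz constant at most $e^{T\Lip f}\Lip\phi$, whatever the ball. When the ball is large enough the restriction is inactive, and $v$ is the unique bounded Lipschitz solution of~\eqref{HJ}. Every symmetric $Q$ occurs: take $B=(I+Q)/2$ and $B'=(I-Q)/2$.

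A function is a \new{subsolution} if the left hand side of~\eqref{HJ} is nonnegative for every $C^1$ test function touching it from above. By the comparison principle~\cite{Barles}, a bounded Lipschitz subsolution on $(t_1,t_2)\times\R^n$ which is below $v$ at time $t_2$ is below $v$ at time $t_1$.

The Lax-Friedrichs scheme, applied after truncating the Hamiltonian for large gradients, has error $O(\sqrt{\Delta x})$~\cite{CL,Sou}. It is nonexpansive in the sup-norm, so rounding errors at most add up. Hence every trigonometric problem has an evaluation algorithm running in time $2^{O(L)}$.

For two real functions $w,v$ on the same set, we use the residuation notation of~\cite{AGL05}:
\[
w\backslash v=\sup\{\lambda\mid w+\lambda\le v\}=\inf(v-w).
\]

\subsection{Counter games}
A \new{counter game} with $J$ counters is given by a finite directed graph. We assume that it has no loop, and that two states are joined by at most one edge, in either direction. This can always be arranged by cutting each edge into three. An edge $ij$ carries an increment $d_{ij}\in\Z^J$ and a set $Z_{ij}$ of \new{tested} counters, on which $d_{ij}$ vanishes. From a \new{configuration} $(i,\bm)$, with $\bm\in\Z^J$, the edge $ij$ can be taken if the tested counters are zero, and it leads to $(j,\bm+d_{ij})$.

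Some states are \new{universal}. They have exactly two outgoing edges, without increments or tests, and the minimizer chooses between them. At the other states the maximizer chooses. There is an \new{accepting} state $*$, which is not universal. A configuration is \new{winning} if the maximizer can force the play to reach $*$.

\begin{lem}\label{counter}
\textup{(a)} Let $\cL$ be a set of positive integers such that $m\in\cL$ can be decided in time polynomial in $m$. There are a counter game, a state $i_0$ and an integer $D\ge1$ such that, for $m\ge2$, the configuration $(i_0,(m,0,\dots,0))$ is winning within $m^D$ moves if $m\in\cL$, and is not winning otherwise.

\textup{(b)} Let $\cL$ be a language decidable in linear space, and let $\rho>0$. There are a counter game and a polynomial time map from words to configurations with the following property. For a word of large length $\ell$, the counters are at most $2^{\rho\ell}$ in absolute value, and the configuration is winning within $2^{\rho\ell}$ moves if the word is in $\cL$, and is not winning otherwise.
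\end{lem}
\begin{proof}
A tape of length $S$ can be stored in two nonnegative counters of size $2^{O(S)}$. With auxiliary counters, one step of a Turing machine then takes $2^{O(S)}$ increments, decrements, and tests for zero or positivity~\cite{FMR}. In a counter game, the maximizer proves that a counter is positive as follows. He transfers one or more units to an empty auxiliary counter, passes a zero test on the first counter, transfers units back, and passes a zero test on the auxiliary one. So counter games simulate alternating machines, with $2^{O(S)}$ moves per step.

(a) Deterministic time $2^{O(\ell)}$ equals alternating space $O(\ell)$~\cite{CKS}. Take for $\ell$ the length of $m$. The alternating machine has $m^{O(1)}$ configurations, so acceptance can be forced in that many steps if it can be forced at all.

(b) Use the recursion of Savitch~\cite{Sav}: the maximizer proposes the middle configuration of a computation, and the minimizer selects one half. This is an alternating machine with space $O(\ell)$ and time polynomial in $\ell$. Cut each of its tapes into $p$ pieces and store the pieces separately. Then $S=O(\ell/p)$ for large $\ell$, with a constant independent of $p$, and it suffices to take $p$ large.
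\end{proof}

\section{Max-plus coordinates of the value function}\label{coord}
Fix an integer $k\ge5$ and set $\kappa(t)=\sin^kt$. Thus $\kappa(0)=0$, $\kappa(T)=1$ and $0\le\kappa'\le k$ on $[0,T]$. Let $\sigma(\theta)$ be the Taylor polynomial of order $k$ of $\arcsin$, evaluated at $\sin\theta$. That polynomial is odd and has nonnegative rational coefficients, so
\begin{equation}\label{sigma}
|\sin\theta|\le|\sigma(\theta)|\le\min(|\theta|,\pi/2),\qquad\sigma(\theta)=\theta+O(|\theta|^k).
\end{equation}
We apply $\sigma$ to vectors coordinatewise.

The state is now $X=(x,\xi,\eta)$, with $x=(\alpha,\beta,\hat x)$. The vector $\xi$ has the dimension of $\alpha$, and $\eta$ that of $\beta$. The coordinates of these four vectors are numbered from $0$. Given trigonometric polynomials $f_0$ and $g$, put
\[
F(x,q,q')=f_0(x)+(q,q',0),
\]
and consider the following special case of~\eqref{HJ}:
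\begin{subequations}\label{special}
\begin{gather}
\frac{\partial v}{\partial t}+\nabla_xv\cdot F(x,\nabla_\xi v,\nabla_\eta v)+\frac{\kappa'(t)}2\big(|\nabla_\xi v|^2-|\nabla_\eta v|^2\big)=0,\label{special1}\\
v(T,x,\xi,\eta)=g(x)+\tfrac12|\sigma(\xi)|^2-\tfrac12|\sigma(\eta)|^2 .
\end{gather}
\end{subequations}
We fix $R>0$ and assume:
\begin{itemize}
\item[(H1)] $e^{2T\Lip f_0}\Lip g+kR\le1/4$.
\end{itemize}
In particular $R\le1/20$. Let $\zeta$ be a $C^1$ function vanishing on $(-\infty,0]$, with $0\le\zeta'\le1$ and $\zeta(\theta)\ge\theta-1/10$. For $|q|\le R$ we define the finite element
\begin{align*}
w_q(t,\xi,\eta)&=q\cdot\xi-\tfrac12\kappa(t)|q|^2-2R\,\zeta(|\xi|-t/4)+\omega(t,\eta),\\
\omega(t,\eta)&=\min_{\|q'\|_\infty\le2}\big(q'\cdot\eta+\tfrac12\kappa(t)|q'|^2\big),
\end{align*}
and the coordinate of $v$ on this element,
\[
\lambda(t,x,q)=w_q(t,\cdot,\cdot)\backslash v(t,x,\cdot,\cdot).
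\]
Since $v$ is bounded and $w_q$ is bounded above, $\lambda$ is bounded. A control $q'(\cdot)$ is \new{admissible} if it is measurable and $\|q'(t)\|_\infty\le2$.

\begin{lem}\label{lambda}
Assume \textup{(H1)}. There is $K\ge1$, depending only on $k$ and on the dimension of $\xi$, such that the following holds with $\epsilon=KR^k$, for all $x$ and all $|q|\le R$.

\textup{(a)} $v(0,x,0,0)\ge\lambda(0,x,q)$ and $\lambda(T,x,q)\ge g(x)-\epsilon$.

\textup{(b)} If $t\le R$ and $q=\sum_i\theta_iq^i$ is a convex combination with $|q^i|\le R$, then
\[
\lambda(t,x,q)\ge\sum_i\theta_i\lambda(t,x,q^i)-\epsilon .
\]

\textup{(c)} If $0\le t_1<t_2\le T$, there is an admissible $q'(\cdot)$ such that the solution of $\dot x(t)=F(x(t),q,q'(t))$, $x(t_1)=x$, satisfies $\lambda(t_1,x,q)\ge\lambda(t_2,x(t_2),q)$.
\end{lem}
\begin{proof}
(a) The first inequality holds because $w_q(0,0,0)=0$. Taking $q'_i=-\operatorname{sgn}(\eta_i)|\sigma(\eta_i)|$ and using~\eqref{sigma}, we get $\omega(T,\eta)\le-\frac12|\sigma(\eta)|^2$. It remains to show that
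\[
q\cdot\xi-\tfrac12|q|^2\le\tfrac12|\sigma(\xi)|^2+2R\,\zeta(|\xi|-\pi/8)+\epsilon .
\]
If $|\xi|\ge1$, then $2R\,\zeta(|\xi|-\pi/8)\ge2R(|\xi|-\frac12)\ge R|\xi|$. If $4R\le|\xi|\le1$, then $\frac12|\sigma(\xi)|^2\ge\frac14|\xi|^2\ge R|\xi|$. If $|\xi|\le4R$, the left hand side is at most $\frac12|\xi|^2\le\frac12|\sigma(\xi)|^2+KR^k$.

(b) The map $q\mapsto\lambda(t,x,q)-\frac12\kappa(t)|q|^2$ is an infimum of affine functions, so it is concave. Moreover $0\le\frac12\kappa(t)|q|^2\le R^k$ for $t\le R$.

(c) For $t\le t_2$, let $W(t,x)$ be the minimum of $\lambda(t_2,x(t_2),q)$ over the admissible controls $q'(\cdot)$, the trajectory starting from $x$ at time $t$. The minimum is attained, since $F$ is affine in $q'$. As in Section~\ref{visc}, $v$, and hence $\lambda$, has Lipschitz constant at most $e^{T\Lip f_0}\Lip g$ in $x$. So $W$ is bounded and Lipschitz, with constant at most $e^{2T\Lip f_0}\Lip g$ in $x$. It is nondecreasing along all the trajectories. Therefore every supergradient $(p_t,p)$ of $W$ satisfies
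\begin{equation}\label{superg}
p_t+p\cdot F(x,q,q')\ge0\quad\text{for all }\|q'\|_\infty\le2 .
\end{equation}

We claim that $W+w_q$ is a subsolution of~\eqref{special1}. For $t>0$ the function $w_q$ is $C^1$. Denoting by $q'$ the minimizer in the definition of $\omega$, we have
\[
\nabla_\eta w_q=q',\qquad\nabla_\xi w_q=q+\varrho,\qquad\frac{\partial w_q}{\partial t}=\frac{\kappa'}2(|q'|^2-|q|^2)+\frac{|\varrho|}4,
\]
where $\varrho$ is a vector of norm $2R\,\zeta'(|\xi|-t/4)$. For a test function touching $W+w_q$ from above, the left hand side of~\eqref{special1} is thus
\[
p_t+p\cdot F(x,q+\varrho,q')+\frac{|\varrho|}4+\frac{\kappa'}2\big(|q+\varrho|^2-|q|^2\big),
\]
where $(p_t,p)$ is a supergradient of $W$. By~\eqref{superg} and (H1), this is at least $|\varrho|(\frac14-|p|-kR)\ge0$, which proves the claim.

At time $t_2$ we have $W+w_q\le v$, by definition of $\lambda$. Constants solve~\eqref{special1}, so $\max(W+w_q,\inf v)$ is a bounded Lipschitz subsolution. By comparison, $W+w_q\le v$ at time $t_1$. This means that $\lambda(t_1,x,q)\ge W(t_1,x)$.
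\end{proof}

We now compare $v$ with an auxiliary game without control costs:
\begin{equation}\label{aux}
\dot x=F(x,q,q'),\qquad x(0)=x^0,\qquad\text{payoff }g(x(T)).
\end{equation}
Fix times $0=t_0<\dots<t_M\le R$, put $t_{M+1}=T$, and let $0<h\le R/4$. A \new{slow strategy} of the maximizer chooses on each interval $[t_i,t_{i+1})$ a constant control $q^i$, with $q^i_0=0$ and $|q^i|\le h$, as a function of the restriction of $q'(\cdot)$ to $[0,t_i)$. For some $\gamma>0$, we assume:
\begin{itemize}
\item[(H2)] Some slow strategy gives a payoff at least $\gamma$ against every admissible $q'(\cdot)$.
\item[(H3)] The payoff is at least $-3\gamma$ whenever $q'(\cdot)$ is admissible, $|q(t)|\le R$ for all $t$, and $\int_0^Tq_0(t)\,dt=\pm R$.
\end{itemize}

\begin{prop}\label{free}
Under assumptions \textup{(H1)--(H3)},
\[
v(0,x^0,0,0)\ge\gamma-16\,\gamma Mh/R-(M+2)KR^k .
\]
\end{prop}
\begin{proof}
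We construct a play by induction. Given $q'(\cdot)$ on $[0,t_i)$ and $x^i=x(t_i)$, the strategy of (H2) provides $q^i$. Lemma~\ref{lambda}(c) then extends $q'(\cdot)$ to $[0,t_{i+1})$ in such a way that
\begin{equation}\label{step}
\lambda(t_i,x^i,q^i)\ge\lambda(t_{i+1},x^{i+1},q^i).
\end{equation}

Let $1\le i\le M$, and let $\bar q$ satisfy $\bar q_0=0$ and $|\bar q|\le R/2$. The two vectors $q^\pm=\bar q\pm R(T-t_i)^{-1}\be_0$ have norm at most $R$, because $T-t_i\ge3/2$. The control that follows our play until $t_i$, and is equal to $q^\pm$ afterwards, satisfies the conditions of (H3). So Lemma~\ref{lambda}(a),(c) gives $\lambda(t_i,x^i,q^\pm)\ge-3\gamma-\epsilon$, and Lemma~\ref{lambda}(b) gives
\begin{equation}\label{floor}
\lambda(t_i,x^i,\bar q)\ge-3\gamma-2\epsilon .
\end{equation}

Put $\theta=4h/R$. We can write $q^{i-1}=(1-\theta)q^i+\theta\bar q$, with $\bar q_0=0$ and $|\bar q|\le2h/\theta=R/2$. Let $\mu_i=\lambda(t_i,x^i,q^i)+3\gamma+2\epsilon$. From~\eqref{step}, Lemma~\ref{lambda}(b) and~\eqref{floor}, we obtain
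\[
\mu_{i-1}\ge(1-\theta)\mu_i-\epsilon .
\]
By~\eqref{step}, Lemma~\ref{lambda}(a) and (H2), $\mu_M\ge4\gamma$. Hence $\mu_0\ge4\gamma(1-M\theta)-M\epsilon$, and we conclude by Lemma~\ref{lambda}(a).
\end{proof}

\begin{rem}\label{symmetry}
The function $-v$ solves an equation of the form~\eqref{special}, in which $\xi$ and $\eta$ exchange their roles, $g$ becomes $-g$, and the two controls in $F$ change sign. These signs play no part in the above proofs. So if \textup{(H2)} and \textup{(H3)} hold with the players exchanged and $-g$ in place of $g$, the bound of Proposition~\ref{free} holds for $-v(0,x^0,0,0)$.
\end{rem}

\section{Simulation of counter games by polynomial systems}\label{simul}
In Proposition~\ref{free} the winner is slow, whereas his opponent may be much faster. We therefore need a simulation of counter games which resists arbitrary behavior of the loser. In this section the counter game is fix, $C$ denotes various constants depending only on it, and $N$ is a large even integer.

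\subsection{The model game}
We add a real register $r_0$ to the counters. We then replace the two edges from each universal state $i$ to its successors $j_+,j_-$ by new states $i',i'',i^+,i^-$ and by the following edges, none of which changes the counters:
\begin{enumerate}
\item an edge from $i$ to $i'$, which tests $r_0$;
\item the \new{question} edge from $i'$ to $i''$, along which the minimizer adds a number of his choice to $r_0$;
\item an edge from $i''$ to each of $i^+$ and $i^-$;
\item a loop at $i^\pm$, with increment $\mp1$ on $r_0$, which may be run for any nonnegative real amount;
\item an edge from $i^\pm$ to $j_\pm$, which tests $r_0$.
\end{enumerate}
The maximizer now makes all the moves, but the sign of the answer decides which successor he can reach.

The \new{model game} has time variable $\tau$. The maximizer produces a continuous path $a(\tau)$, with one coordinate $a_{ij}$ for each edge or loop. The minimizer produces a continuous path $b(\tau)$, with one coordinate $b_i$ for each universal state. Both paths start from $0$. They drive a vector $y$ indexed by the states, registers $r=(r_0,\bar r)\in\R\times\R^J$, and a real number $z$:
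\begin{equation}\label{model}
\frac{dy}{d\tau}=\sum_{ij}a_{ij}^2(\be_j-\be_i),\qquad\frac{dr}{d\tau}=\sum_{ij}a_{ij}^2d_{ij},\qquad\frac{dz}{d\tau}=P-N^{-11}|b|^2 .
\end{equation}
Here the increment of a question edge is $d_{i'i''}=(b_i,0)$, and
\begin{gather*}
P=N^{10}\sum_{ij}a_{ij}^2\Delta_{ij}+N^{-9}(1+\tau)|a|^2+N^{-14}|a|^4,\\
\Delta_{ij}=\sum_{l\notin\{i,j\}}y_l^2+\sum_{l\in Z_{ij}}r_l^2 .
\end{gather*}
A configuration $(i_0,\bm)$ of the counter game gives the initial condition $y=\be_{i_0}$, $r=(0,\bm)$, $z=0$. The payoff is the value at time $\Theta=N^{12}T$ of
\[
\Gamma=2-36(1-y_*)^2-z .
\]
Put $\delta=N^{-15}$. A \new{simple strategy} produces a path which is affine on each interval $[l\delta,(l+1)\delta]$ and constant after time $N^{11}$. Its slope on such an interval has norm at most $N^{16}$, and depends only on the path of the opponent up to time $l\delta$.

\begin{lem}\label{win}
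If $(i_0,\bm)$ is winning within $N/5$ moves, some simple strategy of the maximizer ensures $\Gamma\ge1$ against every path $b$.
\end{lem}
\begin{proof}
The maximizer follows a winning strategy, using one unit of time for each edge or loop. During this unit only the corresponding $a_{ij}$ is nonzero, and it is a symmetric tent function of height $\sqrt{3\mu}$. Then $\int a_{ij}^2=\mu$ and $\int a_{ij}^4\le3\mu^2$. On the edges that are not loops he takes $\mu=1$.

After a question, if $|r_0|>N^6$, he stops for good. Otherwise he goes to $i^+$ if $r_0\ge0$ and to $i^-$ if $r_0<0$, and he resets $r_0$ to zero by running the loop with $\mu=|r_0|$. He also stops on reaching $*$. This takes at most $N$ units of time, with slopes at most $4N^3$. As $N$ is even, the strategy is simple.

We have $a_{ij}^2\Delta_{ij}=0$ at all times, so
\[
\int_0^\Theta P\le N^{-9}(1+N)N^7+3N^{-14}N^{13}\le5/N .
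\]
If the play reaches $*$, then $\Gamma\ge2-5/N$. If it stops after a question, the Cauchy-Schwarz inequality gives $N^{12}<r_0^2\le3\int_0^\Theta|b|^2$, so that $\Gamma\ge-34-5/N+N/3$.
\end{proof}

\subsection{A potential for the minimizer}
Let $D_{ij}$ denote the derivative in the direction $(\be_j-\be_i,d_{ij})$ of the space of the variables $(y,r)$. For a question edge, we take here $b_i=\hat b_i(\bar r)$, where $\hat b_i$ is the feedback constructed in the next lemma.

\begin{lem}\label{potential}
There are smooth Lipschitz functions $\hat b_i:\R^J\to[-1,1]$, and a function $\Psi(y,r)$ with bounded first and second derivatives, all independent of $N$, such that:

\textup{(a)} $\Psi(\be_{i_0},(0,\bm))=0$ if $(i_0,\bm)$ is not winning;

\textup{(b)} $\Psi\ge1-9(1-y_*)^2$;

\textup{(c)} $D_{ij}\Psi\le C\sqrt{\Delta_{ij}}$ for all edges and loops $ij$, whenever $\sum_ly_l=1$.
\end{lem}
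\begin{proof}
Choose a smooth nondecreasing function $\psi$, vanishing on $(-\infty,1/3]$, with $\psi(\theta)+\psi(1-\theta)=1$. We first define functions $\chi_i(r_0,\bm)$ for integer counters. For an original state $i$, let $\chi_i=\chi_i(\bm)$ be $1$ if $(i,\bm)$ is winning and $0$ otherwise. For a universal state $i$, choose a sign $s=s_i(\bm)$ such that $\chi_{j_s}(\bm)=\chi_i(\bm)$, and set
\begin{gather*}
\chi_{i^\pm}(r_0,\bm)=\chi_{j_\pm}(\bm)\,\psi(1\pm r_0),\qquad\chi_{i''}=\chi_{i^+}+\chi_{i^-},\\
\chi_{i'}(r_0,\bm)=\chi_{i''}(r_0+s_i(\bm),\bm).
\end{gather*}
Observe that $\chi_{i'}(0,\bm)=\chi_i(\bm)$ and $\chi_{i^\pm}(0,\bm)=\chi_{j_\pm}(\bm)$.

We pass to real counters by means of a smooth function $\vartheta:\R^J\to[0,1]$, supported in the ball of radius $1/8$, with $\vartheta(0)=1$. For every state $i$, put
\[
U_i(r)=1+\sum_{\bm\in\Z^J}\vartheta(\bar r-\bm)\big(\chi_i(r_0,\bm)-1\big).
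\]
Then $U_i\ge0$ and $U_*=1$. Take $\hat b_i$ equal to $s_i(\bm)$ within distance $1/4$ of each $\bm$. For every edge $ij$ that is not a loop, we have
\begin{equation}\label{Uineq}
U_j(r+d_{ij})\le U_i(r)\qquad\text{if }r_l=0\text{ for all }l\in Z_{ij}.
\end{equation}
Indeed, if a counter in $\bar r$ vanishes, it also vanishes in the only $\bm$ that can contribute to the sum. So it suffices to check~\eqref{Uineq} for $\chi$. For the remaining original edges it follows from the definition of a winning configuration, and for the new edges it is an equality.

We define, the sums in $L_i$ being over the edges that are not loops,
\[
\Psi(y,r)=\sum_i\psi(y_i)\,U_i(r-L_i),\qquad L_i=\sum_{j:\ ij\text{ edge}}y_jd_{ij}-\sum_{j:\ ji\text{ edge}}y_jd_{ji}.
\]
The maps $L_i$ are linear in $y$, with constant coefficients, except for the factor $\hat b_i(\bar r)$ in $L_{i'}$ and $L_{i''}$. These two maps shift only $r_0$, and $U_{i'}=U_{i''}=1$ near every $\bar r$ at which $\hat b_i$ is not locally constant. So $\Psi$ has bounded first and second derivatives. Since $L_i=0$ at $y=\be_i$, we have $\Psi(\be_i,r)=U_i(r)$, which gives (a). Also $\Psi\ge\psi(y_*)$, which gives (b).

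Consider the affine space $\Pi_{ij}=\{\sum_ly_l=1,\ \Delta_{ij}=0\}$. If $i\ne j$, its points can be written $y=(1-\theta)\be_i+\theta\be_j$, $r=r'+\theta d_{ij}$, where $\theta\in\R$ and $r'_l=0$ for $l\in Z_{ij}$. As $ij$ is the only edge joining $i$ and $j$, we have $L_i=\theta d_{ij}$ and $L_j=(\theta-1)d_{ij}$ at such a point. Thus
\[
\Psi=(1-\psi(\theta))\,U_i(r')+\psi(\theta)\,U_j(r'+d_{ij}).
\]
By~\eqref{Uineq} this is nonincreasing in $\theta$, that is, $D_{ij}\Psi\le0$ on $\Pi_{ij}$. The same is true for the loop at $i^\pm$, because $\Psi=U_{i^\pm}$ on the corresponding space and $\pm\partial U_{i^\pm}/\partial r_0\ge0$. Finally, $D_{ij}\Psi$ is Lipschitz, and a point with $\sum_ly_l=1$ is within distance $C\sqrt{\Delta_{ij}}$ of $\Pi_{ij}$. This proves (c).
\end{proof}

\begin{lem}\label{lose}
If $(i_0,\bm)$ is not winning, some simple strategy of the minimizer ensures $\Gamma\le-1$ against every path $a$.
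\end{lem}
\begin{proof}
The minimizer interpolates linearly the values $b_i((l+1)\delta)=\hat b_i(\bar r(l\delta))$ as long as $(l+1)\delta\le N^{10}$, and the value $0$ at later nodes. This strategy is simple, and $\int_0^\Theta|b|^2\le CN^{10}$.

Let $E(\tau)=\max_i|b_i(\tau)-\hat b_i(\bar r(\tau))|$. The sum $\sum_ly_l$ stays equal to $1$, so Lemma~\ref{potential}(a),(c) yields
\[
\Psi(y(\Theta),r(\Theta))\le C\int_0^\Theta\Big(\sum_{ij}a_{ij}^2\sqrt{\Delta_{ij}}+|a|^2E\Big).
\]
We always have $E\le2$. For $\delta\le\tau\le N^{10}$, we also have $E(\tau)\le C\int_{(\tau-2\delta)_+}^\tau|a|^2$, since $|d\bar r/d\tau|\le C|a|^2$. Cutting the integral at $\delta$ and at $N^{10}$, and using the Cauchy-Schwarz inequality on the first two pieces, we get
\[
\int_0^\Theta|a|^2E\le2\Big(\delta\int_0^\Theta|a|^4\Big)^{1/2}+C\delta\int_0^\Theta|a|^4+2N^{-10}\int_0^\Theta\tau|a|^2 .
\]
Young's inequality, applied to the square roots, now gives
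\begin{align*}
4\Psi(y(\Theta),r(\Theta))&\le\frac12+\int_0^\Theta\Big(N^{10}\sum_{ij}a_{ij}^2\Delta_{ij}+CN^{-10}(1+\tau)|a|^2+CN^{-15}|a|^4\Big)\\
&\le\frac12+\int_0^\Theta P .
\end{align*}
By Lemma~\ref{potential}(b), $2-36(1-y_*)^2\le4\Psi-2$. Hence $\Gamma\le-3/2+C/N$.
\end{proof}

\section{Complexity analysis}\label{complexity}
We first combine the two previous sections. The exponents have not been optimized. What matters is that they do not depend on the counter game.

\begin{prop}\label{embed}
For every counter game there is a trigonometric problem with the following property. Let $N$ be a sufficiently large even integer, let $(i_0,\bm)$ be a configuration with $\|\bm\|_\infty\le N$, and let $X=X(N,i_0,\bm)$ be the point defined by~\eqref{point} below. Then
\begin{align*}
v(0,X)&\ge N^{-507}&&\text{if $(i_0,\bm)$ is winning within $N/5$ moves,}\\
v(0,X)&\le-N^{-507}&&\text{if $(i_0,\bm)$ is not winning.}
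\end{align*}
\end{prop}
\begin{proof}
We give the players of the model game two more real variables $a_0$ and $b_0$, which do not enter~\eqref{model}, and we replace the payoff by
\[
G=(1-a_0^2)^2(1-b_0^2)^2\,\Gamma+2b_0^2-2a_0^2 .
\]
This polynomial satisfies
\begin{equation}\label{flags}
G\ge1\ \text{ if }a_0=0\text{ and }\Gamma\ge1,\qquad G\ge-2\ \text{ if }a_0=\pm1 .
\end{equation}
The same holds for $-G$, $b_0$ and $-\Gamma$.

We rescale the variables by setting $\tau=N^{12}t$ and
\begin{gather*}
\alpha=(N^{-1}a_0,N^{-56}a),\qquad\beta=(N^{-1}b_0,N^{-56}b),\\
\hat x=(N^{-13}\tau,\,N^{-181}y,\,N^{-181}r,\,N^{-497}z).
\end{gather*}
In terms of $x=(\alpha,\beta,\hat x)$, the model game reads
\begin{equation}\label{scaled}
\frac{d\hat x}{dt}=N^{-1}\mathsf f(x,N^{-1}),\qquad N^{-506}G=N^{-1}\mathsf g(x,N^{-1}),
\end{equation}
where $\mathsf f$ and $\mathsf g$ are polynomials with integer coefficients, independent of $N$. Indeed, the largest exponent of $N$ is $12+3\cdot56-181$ in the equations for $y$ and $r$, it is $12+10+2\cdot56+2\cdot181-497$ in the equation for $z$, and it is $8+497-506$ in the payoff. All three are equal to $-1$.

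Consider Equation~\eqref{special} with $k=533$ and
\[
f_0(x)=\big(0,0,N^{-1}\mathsf f(\sigma(x),N^{-1})\big),\qquad g(x)=N^{-1}\mathsf g(\sigma(x),N^{-1}).
\]
To obtain a single trigonometric problem, we add a state variable $\nu$ with $\dot\nu=0$, and write $\sin\nu$ in place of $N^{-1}$. The value of the resulting game on the slice $\nu=\arcsin(1/N)$ is the solution of the above equation. The point $X(N,i_0,\bm)$ is
\begin{equation}\label{point}
\begin{gathered}
\alpha=\xi=0,\qquad\beta=\eta=0,\qquad\nu=\arcsin(1/N),\\
\hat x=\big(0,\,N^{-181}\be_{i_0},\,N^{-181}(0,\bm),\,0\big).
\end{gathered}
\end{equation}

Take $R=1/N$. As $\Lip f_0$ and $\Lip g$ are $O(1/N)$, assumption (H1) holds for large $N$. Let $x(\cdot)$ be a trajectory of~\eqref{aux} from this point, with $|q|\le R$ and $q'$ admissible. Then $\alpha$ and $\hat x$ remain $O(1/N)$, so by~\eqref{sigma},
\[
\sigma(x)=(\alpha,\sigma(\beta),\hat x)+O(N^{-k}).
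\]
Thus $\hat x$ solves the system~\eqref{scaled}, driven by the paths $\alpha$ and $\sigma(\beta)$, up to an error $O(N^{-k})$. This system is solved by two successive integrations of polynomials in bounded quantities. Consequently
\begin{equation}\label{pert}
g(x(T))=N^{-506}G+O(N^{-k}),
\end{equation}
uniformly in the controls, where $G$ is the payoff of the model game for the paths corresponding to $\alpha$ and $\sigma(\beta)$.

Suppose that the configuration is winning within $N/5$ moves. We play the strategy of Lemma~\ref{win}, with $a_0=0$, against the path corresponding to $\sigma(\beta)$. The velocity $q=\dot\alpha$ is then given by a slow strategy, with
\[
t_i=iN^{-27},\qquad M=N^{26},\qquad h=N^{-56+12+16}=N^{-28}.
\]
By~\eqref{flags} and~\eqref{pert}, assumption (H2) holds with $\gamma=\frac9{10}N^{-506}$. So does (H3), because $\int_0^Tq_0=\pm R$ means that $a_0=\pm1$ at the final time. Since $Mh/R=1/N$ and $MR^k=N^{-507}$, Proposition~\ref{free} gives
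\[
v(0,X)\ge\tfrac9{10}N^{-506}-O(N^{-507})\ge N^{-507}.
\]
If the configuration is not winning, the same argument applies with the players exchanged, by Lemma~\ref{lose} and Remark~\ref{symmetry}.
\end{proof}

Together with the time hierarchy theorem, this yields our main result.

\begin{thm}\label{th-main}
There exist a trigonometric problem~\eqref{game} and a constant $c>0$ with the following properties.

\textup{(i)} For every evaluation algorithm and every sufficiently large $L$, there is a point $X\in[-1,1]^n\cap2^{-L}\Z^n$ at which the algorithm takes at least $2^{cL}$ steps. Some evaluation algorithm runs in time $2^{O(L)}$.

\textup{(ii)} Given $L$ in unary and such a point $X$, with the promise that $|v(0,X)|\ge2^{-L}$, deciding the sign of $v(0,X)$ is EXPTIME-complete under polynomial time reductions.

\textup{(iii)} The restriction of $v(0,\cdot)$ to $[-1,1]^n$ is not definable in any o-minimal expansion of the real field. In particular, it is not subanalytic.
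\end{thm}
\begin{proof}
We define a set $\cL$ of positive integers. Its odd elements encode an EXPTIME-complete language that is decidable in time $2^{O(\ell)}$ on words of length $\ell$. Such a language exists, by padding. Its even elements are given by the diagonal construction of~\cite{HS}. They are the integers $m$ whose binary expansion, of length $\ell$, consists of the code of a multitape machine followed by $10\cdots0$, and which this machine does not accept within $2^\ell$ steps. Then $\cL$ is decidable in time polynomial in $m$. On the other hand, for every large $\ell$, any machine deciding $\cL$ takes more than $2^\ell$ steps on some input of length $\ell$, namely on its own padded code.

Apply Lemma~\ref{counter}(a) to $\cL$, and then Proposition~\ref{embed}. Given $m$ of large length $\ell$, put $N=10m^D$. Then $|v(0,X)|\ge N^{-507}$ at $X=X(N,i_0,(m,0,\dots,0))$, and $v(0,X)$ is positive if and only if $m\in\cL$. A point $\tilde X\in2^{-L}\Z^n$ with $\|\tilde X-X\|_\infty\le2^{-L}$ can be computed in time polynomial in $\ell$ and $L$. As $v$ is Lipschitz, there is an integer $D'$ such that, whenever $L\ge D'\ell$, the number $v(0,\tilde X)$ has the sign of $v(0,X)$ and has absolute value larger than $2^{-L}$. This proves the hardness in (ii). The upper bounds in (i) and (ii) were recalled in Section~\ref{visc}.

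For each of the finitely many integers $0\le e<D'$, an evaluation algorithm run with $L=D'\ell+e$ provides a machine deciding $\cL$. So for every large $L$, with $\ell=\lfloor L/D'\rfloor$, the algorithm takes at least $2^\ell-\ell^{O(1)}$ steps at some point. This proves (i), with $c=1/(2D')$.

For (iii), take $m_0$ large and $N=10m_0^D$. The points $X(N,i_0,(m,0,\dots,0))$ with $2\le m\le m_0$ lie in this order on a line, and $v(0,\cdot)$ is positive exactly at those with $m\in\cL$. Both $\cL$ and its complement are infinite. So the intersections of $\{v(0,\cdot)>0\}\cap[-1,1]^n$ with lines have an unbounded number of connected components. This contradicts the uniform finiteness property of o-minimal structures~\cite{vdD}.
\end{proof}

\begin{rem}
Suppose that a deterministic method for this equation returns a value at any given point after $O(\Delta x^{-s})$ steps, with an error $O(\Delta x^p)$ in the sup-norm. By \textup{(i)}, its order satisfies $p\le s/c$. No monotonicity, locality or linearity is assumed, so this applies to adaptive, spectral and front tracking methods as well.
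\end{rem}

The constant $c$ given by the proof is small. It can be made arbitrarily large, at the price of a complexity hypothesis.

\begin{cor}\label{curse}
Assume that, for some $\rho_0>0$, some language decidable in linear space cannot be decided in time $O(2^{\rho_0\ell})$. Then for every $c_1>0$ there is a trigonometric problem that has no evaluation algorithm running in time $O(\varepsilon^{-c_1})$.
\end{cor}
\begin{proof}
Apply Lemma~\ref{counter}(b) to this language, with $\rho=\rho_0/(508c_1)$, and then Proposition~\ref{embed}, with $N=10\cdot2^{\lceil\rho\ell\rceil}$. We may assume that $\rho_0$ and $c_1$ are rational. One evaluation with $L=507\rho\ell+O(1)$ decides a word of length $\ell$, and $2^{c_1L}=O(2^{\rho_0\ell})$.
\end{proof}

Finally, we check that the second player is needed. The next result follows from known tools. For subanalytic solutions in the convex case, see also~\cite{Tre}.

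\begin{prop}\label{one}
Every trigonometric problem with $B'=0$ has an evaluation algorithm running in time polynomial in $L$, and $v(0,\cdot)$ is subanalytic.
\end{prop}
\begin{proof}
For $Y\in\R^n$, solve the characteristic system
\[
\dot X=f(X)+Q(t)p,\qquad\dot p=-f'(X)^*p,\qquad X(T)=Y,\quad p(T)=\nabla\phi(Y).
\]
The solution exists on $[0,T]$, and $p$ and $\dot X$ are bounded uniformly in $Y$. Put $X_0(Y)=X(0)$ and $A(Y)=\phi(Y)-\frac12\int_0^Tp\cdot Qp\,dt$. These maps are analytic. The number $A(Y)$ is the payoff of the control $u=B^*p$ from $X_0(Y)$, so $A(Y)\le v(0,X_0(Y))$. Optimal controls exist from every initial point, and they are of this form by the maximum principle.

Let $\Lambda$ be an integer Lipschitz constant of $v(0,\cdot)$, and let $\mathcal Y$ be a large enough cube. We obtain, for $X\in[-1,1]^n$,
\[
v(0,X)=\max_{Y\in\mathcal Y}\big(A(Y)-\Lambda\|X-X_0(Y)\|_1\big).
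\]
This is an expansion on the Lipschitz finite elements of~\cite{AGL05}, and it shows that $v(0,\cdot)$ is subanalytic.

By analyticity, Chebyshev interpolation of degree $O(L)$ approximates $A$ and $X_0$ on $\mathcal Y$ closely enough to change the maximum by at most $2^{-L-1}$. The values at the nodes are needed to $O(L)$ digits, and the Taylor method gives them in polynomial time~\cite{MM}. After this replacement, comparing the maximum with a rational number amounts to deciding an existential sentence over the reals, in a fixed number of variables, with degrees and coefficient lengths polynomial in $L$. This takes polynomial time~\cite{Ren}, and we conclude by bisection.
\end{proof}

\begin{rem}
Theorem~\ref{th-main} is a worst case statement. The example has large dimension and is very degenerate, since the whole computation takes place in the time interval $[0,1/N]$, on which $\kappa\le N^{-533}$. We do not know the smallest dimension in which the theorem holds, and we make no claim about generic data.
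\end{rem}

\begin{thebibliography}{99}
\bibitem{AGL05} M. Akian, S. Gaubert, and A. Lakhoua. The max-plus finite element method for optimal control problems: further approximation results. In {\em Proc. CDC-ECC'05}, 2005.
\bibitem{AGL08} M. Akian, S. Gaubert, and A. Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. {\em SIAM J. Control Optim.}, 47:817--848, 2008.
\bibitem{AGLiu} M. Akian, S. Gaubert, and S. Liu. An adaptive multi-level max-plus method for deterministic optimal control problems. arXiv:2304.10342, 2023.
\bibitem{AM} R. J. Aumann and M. Maschler. {\em Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{Barles} G. Barles. {\em Solutions de viscosit\'e des \'equations de Hamilton-Jacobi}. Springer, 1994.
\bibitem{Car} P. Cardaliaguet. Differential games with asymmetric information. {\em SIAM J. Control Optim.}, 46:816--838, 2007.
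\bibitem{CMPP} R. Cardona, E. Miranda, D. Peralta-Salas, and F. Presas. Constructing Turing complete Euler flows in dimension 3. {\em Proc. Natl. Acad. Sci. USA}, 118, 2021.
\bibitem{CKS} A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. {\em J. ACM}, 28:114--133, 1981.
\bibitem{CL} M. G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton-Jacobi equations. {\em Math. Comp.}, 43:1--19, 1984.
\bibitem{DM} B. De Meyer. Repeated games, duality and the central limit theorem. {\em Math. Oper. Res.}, 21:237--251, 1996.
\bibitem{vdD} L. van den Dries. {\em Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{ES} L. C. Evans and P. E. Souganidis. Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations. {\em Indiana Univ. Math. J.}, 33:773--797, 1984.
\bibitem{FMR} P. C. Fischer, A. R. Meyer, and A. L. Rosenberg. Counter machines and counter languages. {\em Math. Systems Theory}, 2:265--283, 1968.
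\bibitem{FM} W. H. Fleming and W. M. McEneaney. A max-plus-based algorithm for a Hamilton-Jacobi-Bellman equation of nonlinear filtering. {\em SIAM J. Control Optim.}, 38:683--710, 2000.
\bibitem{GMQ} S. Gaubert, W. McEneaney, and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. In {\em Proc. CDC-ECC}, 2011. arXiv:1109.5241.
\bibitem{HS} J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. {\em Trans. Amer. Math. Soc.}, 117:285--306, 1965.
\bibitem{Kaw} A. Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. {\em Comput. Complexity}, 19:305--332, 2010.
\bibitem{KMRZ} A. Kawamura, N. M\"uller, C. R\"osnick, and M. Ziegler. Computational benefit of smoothness: parameterized bit-complexity of numerical operators on analytic functions and Gevrey's hierarchy. {\em J. Complexity}, 31:689--714, 2015.
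\bibitem{Lar} R. Laraki. Repeated games with lack of information on one side: the dual differential approach. {\em Math. Oper. Res.}, 27:419--440, 2002.
\bibitem{MM} N. M\"uller and B. Moiske. Solving initial value problems in polynomial time. In {\em Proc. 22 JAIIO-PANEL'93}, 1993.
\bibitem{OS} A. M. Oberman and T. Salvador. Filtered schemes for Hamilton-Jacobi equations: a simple construction of convergent accurate difference schemes. {\em J. Comput. Phys.}, 284:367--388, 2015.
\bibitem{RT} J. H. Reif and S. R. Tate. Continuous alternation: the complexity of pursuit in continuous domains. {\em Algorithmica}, 10:156--181, 1993.
\bibitem{Ren} J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I--III. {\em J. Symbolic Comput.}, 13:255--352, 1992.
\bibitem{Sav} W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. {\em J. Comput. System Sci.}, 4:177--192, 1970.
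\bibitem{Sou} P. E. Souganidis. Approximation schemes for viscosity solutions of Hamilton-Jacobi equations. {\em J. Differential Equations}, 59:1--43, 1985.
\bibitem{Tre} E. Tr\'elat. Global subanalytic solutions of Hamilton-Jacobi type equations. {\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 23:363--387, 2006.
\end{thebibliography}
\end{document}
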